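# Algorithms for Interdependent Security Games Beyond Uniform Transfer

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An airline that screens its own checked baggage remains exposed to bags handed over by carriers that do not. Kunreuther and Heal [7] modeled such situations as *interdependent security (IDS)* games. Each of $n$ players decides whether to pay for protection, and an unprotected player $j$ passes a bad event to player $i$ with probability $q_{ji}$. Protection is worth more when others have it, so a game can have many Nash equilibria (NE), and one would like to see them all.

Kearns and Ortiz [6] gave a polynomial-time algorithm for all NE of *uniform transfer* games, in which $q_{ji}=\delta_j$ does not depend on the destination. They bounded the number of connected sets of NE in such games by $n(n+3)/2+1$, and showed that the general problem is NP-hard. Chan and Ortiz [3] extended the algorithm to a model in which investment also blocks some transferred risk, still assuming uniform transfer. Chan, Ceyko and Ortiz [2] treated a different model, with a deliberate attacker. To our knowledge, the existing polynomial-time algorithms for all NE of IDS games require uniform transfer. This excludes the possibility that a hub receives more bags than a regional carrier, and it can be destroyed by an arbitrarily small change in one parameter.

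In this paper we replace uniformity by a bound on a number that we call the *skew*. We assume throughout that transfer risks are positive, and write $\Gamma=\sum_j\max_{i\ne j}q_{ji}$. Our results are as follows.

- The games of skew less than 1 form an open set, recognizable by linear programming. This set contains all uniform transfer games. It also contains all *product transfer* games $q_{ji}=\delta_j\beta_i$ with $\Gamma\le1$, however different the destinations are.

- When the skew is less than 1, the NE are totally ordered and form at most $2\lfloor n/2\rfloor+1$ connected components. This bound is attained for every $n$, already under uniform transfer.

- When the skew is less than 1, all components can be listed in polynomial time. The NE in which at most one player mixes are computed exactly. Each remaining NE is identified as the only one between two listed pure NE, and is computed to $b$ bits in time polynomial in $b$ and the size of the game. Under uniform transfer, all NE can be found exactly with $O(n\log n)$ operations, including root extractions.

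- The constant 1 cannot be raised. For every $\epsilon>0$, games of skew at most $1+\epsilon$ can have exponentially many isolated NE, and their pure Nash extension problem is NP-complete.

Several ideas come from elsewhere. Reducing equilibrium to one equation in an aggregate is classical [8], and underlies the summarization games of [5]. Our games need not have an aggregate that determines the payoffs, so we construct a path that serves the same purpose. Monotone solution paths for diagonally dominant linear complementarity problems appear in Pang and Chandrasekaran [9]. Binary search along a path was used for rank-1 bimatrix games in [1]. Our numerical subroutine adapts the proximity-scaling method of Hochbaum and Shanthikumar [4].

## 2 Definitions

An IDS game has $n\ge2$ players. Player $i$ can pay $C_i$ to remove a direct risk $p_i$ of a bad event that costs $L_i$. All parameters are positive rationals and, as in [6], satisfy $p_i+\sum_{j\ne i}q_{ji}<1$.

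Let $y_i\in[0,1]$ be the probability that $i$ does *not* invest. The probability that no bad event is transferred to $i$ is $\sigma_i(y)=\prod_{j\ne i}(1-q_{ji}y_j)$, and the expected cost to $i$ is

$$M_i(y)=(1-y_i)C_i+y_ip_iL_i+(1-y_ip_i)(1-\sigma_i(y))L_i .$$

Define the *threshold* $t_i=C_i/(p_iL_i)$. Since $\partial M_i/\partial y_i=p_iL_i(\sigma_i-t_i)$, a profile $y$ is a NE exactly when, for every $i$,

$$y_i>0\ \Rightarrow\ \sigma_i(y)\le t_i,\qquad y_i<1\ \Rightarrow\ \sigma_i(y)\ge t_i. \tag{1}$$

Player $i$ *mixes* if $0<y_i<1$, and is *indifferent* if $\sigma_i(y)=t_i$. A NE is *simple* if at most one player mixes. Profiles are ordered coordinatewise, and distances are in the maximum norm.

Let $\gamma_j=\max_{i\ne j}q_{ji}$, so that $\Gamma=\sum_j\gamma_j$. A *scaling* is a pair of positive vectors $(\delta,\beta)$ with $q_{ji}\le\delta_j\beta_i$ for all $i\ne j$. Its *deficits* are

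$$d_{ij}=1-\frac{q_{ji}}{\delta_j\beta_i}\cdot\frac{1-\gamma_j}{1-q_{ji}}\in[0,1). \tag{2}$$

The first fraction compares $q_{ji}$ with a product. The second accounts for the fact that risks compound rather than add, and is close to 1 when risks are small. The *skew* of the game is the infimum, over all scalings, of $\max_i\sum_{j\ne i}d_{ij}$.

**Lemma 1** *(Skew Lemma) (a) Having skew less than 1 is an open condition on the $q_{ji}$. It can be tested in polynomial time, and when it holds a rational scaling witnessing it can be found in polynomial time. (b) Uniform transfer games have skew 0. (c) If $(1-\eta)\delta_j\beta_i\le q_{ji}\le\delta_j\beta_i$ for all $i\ne j$, and $\Gamma+(n-1)\eta\le1$, then the skew is less than 1.*

**Proof.** (a) Put $v_j=1/\delta_j$. For given $v$, the deficits are smallest when $\beta_i=\max_{k\ne i}q_{ki}v_k$. So the skew is less than 1 exactly when some $v>0$ satisfies

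$$\sum_{j\ne i}\frac{(1-\gamma_j)q_{ji}}{1-q_{ji}}\,v_j>(n-2)\,q_{ki}v_k\qquad\text{for all }i\ne k .$$

These strict inequalities are continuous in the $q_{ji}$. They are linear and homogeneous in $v$, so they can be solved by linear programming.

(b) Take $\beta_i=1$ and $\delta_j=\gamma_j$.

(c) We have $d_{ij}\le1-(1-\eta)(1-\gamma_j)\le\eta+\gamma_j$. Hence $\sum_{j\ne i}d_{ij}\le(n-1)\eta+\Gamma-\gamma_i<1$. ∎

## 3 Algorithms

Until the end of Section 3.2 we fix a game of skew less than 1, the scaling found by Lemma 1, and the number $\kappa=\max_i\sum_{j\ne i}d_{ij}<1$. The scaling and $\kappa$ are rational and of polynomial size. Our running time will depend on $1/(1-\kappa)$ only through its logarithm.

### 3.1 Low-Skew IDS Games

We first change coordinates. Let

$$z_j=-\frac{\delta_j}{\gamma_j}\ln(1-\gamma_jy_j),\qquad D_{ij}(z_j)=z_j+\frac1{\beta_i}\ln(1-q_{ji}y_j),\qquad \theta_i=-\frac{\ln t_i}{\beta_i}.$$

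As $y_j$ increases from 0 to 1, $z_j$ increases from 0 to some $u_j$, with $dz_j/dy_j\ge\delta_j$. In particular $u_j\ge\delta_j$. We identify a profile $y$ with its image $z$. Differentiation gives

$$D_{ij}'(z_j)=1-\frac{q_{ji}}{\delta_j\beta_i}\cdot\frac{1-\gamma_jy_j}{1-q_{ji}y_j}\in[0,d_{ij}],$$

because $q_{ji}\le\gamma_j$ makes the last fraction nonincreasing in $y_j$. The incentive of player $i$ not to invest is measured by

$$g_i(z)=\frac1{\beta_i}\ln\frac{t_i}{\sigma_i}=\sum_{j\ne i}\bigl(z_j-D_{ij}(z_j)\bigr)-\theta_i .$$

Write $\operatorname{clip}(x;l,u)$ for the point of $[l,u]$ nearest to $x$. Then (1) says that $z_i=\operatorname{clip}(z_i+g_i(z);0,u_i)$ for all $i$.

It will be convenient to work in slightly greater generality. A *$\kappa$-system* consists of a box $\prod_j[l_j,u_j]$, numbers $\theta_i$, and nondecreasing $d_{ij}$-Lipschitz functions $D_{ij}$ on $[l_j,u_j]$, where $\sum_{j\ne i}d_{ij}\le\kappa$ for every $i$. For real $s$, consider the equations

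$$z_i=\operatorname{clip}(\psi_i;l_i,u_i),\qquad \psi_i=s-\theta_i-\sum_{j\ne i}D_{ij}(z_j). \tag{3}$$

They ask for a fixed point of a $\kappa$-contraction of the box, so they have a unique solution $z(s),\psi(s)$.

**Lemma 2** *(Path Lemma) In any $\kappa$-system, for all $s<s'$ and all $i$,*

$$(1-\kappa)(s'-s)\le\psi_i(s')-\psi_i(s)\le s'-s .$$

*In particular, each $z_i(s)$ is nondecreasing and 1-Lipschitz.*

**Proof.** Put $\tau=s'-s$ and $\Delta_j=z_j(s')-z_j(s)$. Let $\Delta^+=\max(0,\max_j\Delta_j)$ and $\Delta^-=\max(0,\max_j(-\Delta_j))$. By (3),

$$\tau-\kappa\Delta^+\le\psi_i(s')-\psi_i(s)\le\tau+\kappa\Delta^- .$$

Each $\Delta_i$ lies between 0 and $\psi_i(s')-\psi_i(s)$. Hence $\Delta^+\le\tau+\kappa\Delta^-$ and $\Delta^-\le\max(0,\kappa\Delta^+-\tau)$. If $\Delta^->0$, these give $\Delta^-\le\kappa^2\Delta^--(1-\kappa)\tau<\Delta^-$, which is impossible. So $\Delta^-=0$ and $\Delta^+\le\tau$, and the claim follows. ∎

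Return now to the system defined by the game, in which $l_j=0$. By Lemma 2, the values of $s$ at which player $i$ mixes in $z(s)$ form a bounded open interval $\psi_i^{-1}((0,u_i))$. We call it the *window* of $i$. Let $m(s)$ be the number of windows containing $s$, and define

$$h(s)=\sum_jz_j(s)-s .$$

The definitions give the identity

$$g_i(z(s))=h(s)+\psi_i(s)-z_i(s). \tag{4}$$

**Lemma 3** *(Slope Lemma) The map $s\mapsto z(s)$ is an order-preserving homeomorphism from the zeros of $h$ onto the set of NE. On each interval into which the window endpoints cut the line, $h$ has slope $-1$ if $m=0$, is constant if $m=1$, and increases at rate at least $(1-\kappa)^2$ if $m\ge2$.*

**Proof.** We have $z_i+g_i(z)=\sum_jz_j-\theta_i-\sum_{j\ne i}D_{ij}(z_j)$. So $z$ is a NE exactly when it solves (3) with $s=\sum_jz_j$. This proves the first assertion, the inverse map being $z\mapsto\sum_jz_j$.

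Where $m=0$, the profile $z(s)$ is constant. Where some player $i$ mixes, (4) gives $h(s)=g_i(z(s))$. As $g_i$ does not depend on $z_i$, this is constant if nobody else mixes. If another player $k$ mixes, then $z_k=\psi_k$ increases at rate at least $1-\kappa$. No coordinate decreases, and $g_i$ is nondecreasing in every coordinate. It increases in $z_k$ at rate at least $1-d_{ik}\ge1-\kappa$. ∎

Thus the NE are totally ordered. At a non-simple NE, two open windows overlap, so $h$ crosses zero strictly upward. Non-simple NE are therefore isolated, and there are finitely many of them. Since $h$ is positive far to the left and negative far to the right, the least and greatest NE are simple.

Simple NE lie on the edges of the cube $[0,1]^n$. For $j\notin A$, let the *edge* $(A,j)$ be the set of profiles with $y_i=1$ for $i\in A$, with $y_j$ free, and with all other coordinates 0. Along this edge $\sigma_j$ is constant and every other $\sigma_i$ is affine in $y_j$. By (1), the NE on it form a closed segment, possibly empty or a single point. Its endpoints are rational and can be computed exactly in polynomial time.

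The next lemma reduces the number of edges to be examined to $n(n+1)$. It takes over the role of the Ordering Lemma of [6]. Let $c_i=\psi_i^{-1}(u_i/2)$ and $\omega=\min_j\delta_j$.

**Lemma 4** *(Prefix Lemma) Sort the players in increasing order of any estimates of the $c_i$ that have error less than $\omega/2$. Then every simple NE lies on an edge $(\Pi\setminus\{j\},j)$, where $\Pi$ is a prefix of this ordering.*

**Proof.** Suppose a NE $z(s)$ has $y_i=1$ and $y_k=0$. Then $\psi_i(s)\ge u_i$ and $\psi_k(s)\le0$. Both functions are increasing and 1-Lipschitz, so $c_i+\omega/2\le s\le c_k-\omega/2$. Hence $i$ precedes $k$. Take $j$ to be the mixing player, or any player if the NE is pure. ∎

Let $Z_1<\dots<Z_r$ be the connected components of the set of simple NE. All other NE lie in the gaps between them. An exact test tells us which gaps are occupied.

**Lemma 5** *(Gap Lemma) Let $y^-$ be the greatest point of $Z_k$ and $y^+$ the least point of $Z_{k+1}$. At most one NE lies strictly between $y^-$ and $y^+$. There is one if and only if both of the following hold:*

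*(i) no player with $y_i^-<1$ is indifferent at $y^-$;*

*(ii) no player with $y_i^+>0$ is indifferent at $y^+$.*

*In that case $y^-$ and $y^+$ are pure.*

**Proof.** Let $s^-<s^+$ be the corresponding zeros of $h$. Every zero between them is a strict upward crossing, and two consecutive zeros cannot both be of this kind. So there is at most one. It exists exactly when $h$ is negative just to the right of $s^-$ and positive just to the left of $s^+$.

By Lemma 3, $h$ is negative just to the right of $s^-$ exactly when nobody mixes there. The players who do mix there are those with $0\le\psi_i(s^-)<u_i$. Since $h(s^-)=0$, identity (4) shows that these are the players with $y_i^-<1$ and $g_i=0$. This gives (i).

In the same way, the players who mix just to the left of $s^+$ are those with $0<\psi_i(s^+)\le u_i$, which gives (ii). Finally, a mixing player at $y^-$ or $y^+$ would be indifferent, contrary to (i) or (ii). ∎

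### 3.2 Computing All Equilibria

We now turn to algorithm **LowSkewIDSNash**, shown in Figure 1. Its running time rests on two further lemmas.

---

Algorithm **LowSkewIDSNash**

**Input:** An IDS game of skew less than 1, and a precision $b$.

**Output:** A list of all connected components of its NE.

1. Find a scaling with $\kappa<1$ (Lemma 1).
2. Estimate each $c_i$ with error less than $\omega/2$, and sort the players.
3. For every prefix $\Pi$ and player $j$, compute exactly the NE on the edge $(\Pi\setminus\{j\},j)$. Merge these segments into $Z_1<\dots<Z_r$ and output them.
4. **for** $k=1,\dots,r-1$
   - (a) Test conditions (i) and (ii) of Lemma 5 in rational arithmetic.
   - (b) **if** both hold, locate the zero of $h$ in the gap by bisection. Output $y^-$, $y^+$, and the NE between them to within $2^{-b}$.

---

Figure 1: Algorithm **LowSkewIDSNash**

The first lemma evaluates the path. Plain iteration of the contraction (3) could be too slow, because $\kappa$ may be exponentially close to 1.

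**Lemma 6** *(Evaluation Lemma) For rational $s$, the values $z(s)$, $\psi(s)$ and $h(s)$ can be computed to within $2^{-b}$ in time polynomial in $b$ and in the sizes of $s$ and of the game.*

**Proof.** It suffices to approximate $z(s)$. The numbers $u_j$, $\theta_i$ and the values of $D_{ij}$ can be approximated in polynomial time by standard evaluation of logarithms and exponentials. We also use the fact that perturbing a $\kappa$-contraction by at most $\varepsilon$ moves its fixed point by at most $\varepsilon/(1-\kappa)$.

*Piecewise linear systems.* Consider a $\kappa$-system with rational data in which each side of the box is cut into 16 equal cells, and each $D_{ij}$ is affine on each cell. We show how to solve it exactly.

The grid points cut the line into 18 intervals, taken closed on the left. The *status* of $i$ is the interval containing $\psi_i$. Increase the parameter from $-\infty$ to $s$. By Lemma 2, each status starts at the bottom and moves up one interval at a time, so there are at most $17n$ changes in all.

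While the statuses are fixed, (3) is a linear system for $\psi$ with matrix $I+G$, where $\|G\|_\infty\le\kappa$. Its coefficients are determined by the input and the statuses. Solving it gives $\psi$ as an affine function of the parameter, and hence gives the time of the next change. The whole computation takes polynomial time.

*The system of the game.* First lower each $u_j$ to a positive rational within $(1-\kappa)2^{-b-1}$ of it. The resulting solution $z^*$ is within $2^{-b-1}$ of $z(s)$. Call the new box $B_0$.

We maintain a rational box $B\subseteq B_0$ that contains $z^*$ and has sides at most $w$, where $w$ is a power of 2. Initially $B=B_0$. Restricting the system to $B$ does not change its solution. Cut each side of $B$ into 16 equal cells, and replace each $D_{ij}$ by its piecewise linear interpolant $\hat D_{ij}$. This is again a $\kappa$-system; let $\hat z$ be its solution. We claim that

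$$|\hat D_{ij}(\hat z_j)-D_{ij}(z_j^*)|\le d_{ij}\max\{|\hat z_j-z_j^*|,\ w/16\}.$$

If a grid point lies between $\hat z_j$ and $z_j^*$, compare both terms with their common value at that point. Otherwise the two arguments lie in one cell. By monotonicity, both terms then lie between the values of $D_{ij}$ at the ends of that cell. This proves the claim.

Summing over $j$ gives $\|\hat z-z^*\|\le\kappa\max\{\|\hat z-z^*\|,w/16\}$, and therefore $\|\hat z-z^*\|\le w/16$.

Next we make the data rational. Round each $\theta_i$ and each value of $\hat D_{ij}$ at the lowest grid point, and round each increment over a cell *down* to a nonnegative rational. This preserves the $\kappa$-system property. Use enough bits that the total error in each equation is at most $(1-\kappa)w/16$. The exact solution $\tilde z$ of the rounded system then satisfies $\|\tilde z-z^*\|\le w/8$.

Round the endpoints of each interval $[\tilde z_j-w/8,\tilde z_j+w/8]$ outward to multiples of $w/8$, and intersect the resulting box with $B_0$. The new box contains $z^*$, has sides at most $w/2$, and has endpoints of polynomial size. After polynomially many such halvings, $w\le2^{-b-1}$. ∎

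The second lemma shows that approximate values of $h$ suffice for bisection. At a pure profile, $t_i/\sigma_i$ is a rational of polynomial size. We can therefore compute a rational $\mu>0$ of polynomial size such that, at every pure profile, each $g_i$ is either zero or at least $\mu$ in absolute value.

**Lemma 7** *(Bisection Lemma) Suppose the gap in Lemma 5 contains a NE, and let $s^-<s^*<s^+$ be the three corresponding zeros. Then $s^-+\mu<s^*<s^+-\mu$. For every $s$ in $J=[s^-+\mu/2,\ s^+-\mu/2]$, the value $h(s)$ has the sign of $s-s^*$, and*

$$|h(s)|\ge\min\{\mu/2,\ (1-\kappa)^2|s-s^*|\}.$$

**Proof.** The signs follow from the proof of Lemma 5. By (i), every player investing at the pure profile $y^-$ has $g_i\le-\mu$, and so $\psi_i(s^-)\le-\mu$ by (4). Lemma 2 now shows that $z(s)$ is constant on $[s^-,s^-+\mu]$, where consequently $h(s)=s^--s$. Likewise $h(s)=s^+-s$ on $[s^+-\mu,s^+]$. This gives the bounds on $s^*$.

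We next show that $|h(s)|\ge\mu/2$ whenever $s\in J$ and $m(s)\le1$. There are three cases.

- Exactly one player $i$ mixes. Then $h(s)=g_i(z(s))$ is a value of $g_i$ at a pure profile, since $g_i$ ignores $z_i$. It is nonzero because the gap contains no simple NE. So $|h(s)|\ge\mu$.

- The profile $z(s)$ is a pure NE. Its own zero $\sum_jz_j(s)=s+h(s)$ lies outside $(s^-,s^+)$. So $|h(s)|\ge\mu/2$.

- The profile $z(s)$ is pure but is not a NE. Then some $i$ has either $z_i=0$ and $g_i\ge\mu$, or $z_i=u_i$ and $g_i\le-\mu$. In the first case $\psi_i\le z_i$, and in the second $\psi_i\ge z_i$. By (4), $|h(s)|\ge\mu$.

Thus, wherever $|h|<\mu/2$ in $J$, we have $m\ge2$, and $h$ increases at rate at least $(1-\kappa)^2$. Moving away from $s^*$, the quantity $|h|$ therefore grows at least at this rate until it reaches $\mu/2$, and cannot fall below $\mu/2$ afterward. ∎

Putting the lemmas together gives our main result.

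**Theorem 8** *In an $n$-player IDS game of skew less than 1, the NE are totally ordered and form at most $2\lfloor n/2\rfloor+1$ connected components. Algorithm* **LowSkewIDSNash** *lists each component exactly once, in time polynomial in $b$ and the size of the game. Each component is of one of two kinds:*

*(a) a point or polygonal path of simple NE, with rational vertices, which is output exactly;*

*(b) a single non-simple NE, which is output as the unique NE strictly between two listed pure NE, together with a rational profile within $2^{-b}$ of it.*

**Proof.** The ordering was established after Lemma 3. To count components, merge the closures of the windows into disjoint closed intervals, which we call clusters. By Lemma 3, $h$ is nondecreasing on each cluster, constant on a cluster made of one window, and decreasing on each interval outside the clusters.

At most $\lfloor n/2\rfloor$ clusters contain two or more windows. These clusters and the intervals complementary to them divide the line into at most $2\lfloor n/2\rfloor+1$ intervals. On each of them $h$ is monotone, so its zero set there is connected or empty. This proves the bound.

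Lemmas 4 and 5, with the isolation of non-simple NE, show that the list is correct. Step 1 takes polynomial time by Lemma 1. In Step 2, the bound $|\psi_i(s)-s|\le|\theta_i|+\sum_ju_j$ gives an initial interval for $c_i$. Since $\psi_i$ increases at rate at least $1-\kappa$, bisection using Lemma 6 estimates $c_i$ in polynomial time. Steps 3 and 4(a) use only rational arithmetic. The segments can be sorted and merged by their values of $\sum_jy_j$, because the NE are totally ordered.

In Step 4(b), start from rational endpoints in $[s^-+\mu/2,s^-+\mu]$ and $[s^+-\mu,s^+-\mu/2]$. Evaluate $h$ at midpoints with error at most $\varepsilon<\mu/4$. An estimate of absolute value greater than $\varepsilon$ has the correct sign, so we can halve the interval. Otherwise Lemma 7 gives $|s-s^*|\le2\varepsilon/(1-\kappa)^2$, and we stop. We also stop once the interval is shorter than $\varepsilon$.

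The path is 1-Lipschitz, and $y_j$ is a $1/\delta_j$-Lipschitz function of $z_j$. So it suffices to take $\log(1/\varepsilon)$ polynomial in $b$ and the size of the game. ∎

The count in [6] separates NE according to which players invest, mix, or do not invest. With that convention the bound becomes $2n+1$. Indeed, each player changes category at most twice along the path, and each resulting pattern occupies an interval on which $h$ is monotone.

The proof uses the costs only through (1). It therefore also covers the generalized games of [3] in their strategic complements regime, provided the skew is less than 1. There an investing player retains a fraction $\alpha_i>1-p_i$ of the transferred risk, and (1) holds with $t_i=1-(p_i-C_i/L_i)/(\alpha_i+p_i-1)$. A nonpositive threshold can be replaced by any positive number below $\sigma_i(1,\dots,1)$.

For a non-simple NE of a non-uniform game we give no closed form, and we do not decide whether a particular coordinate is exactly 0 or 1. The existence of these NE, and hence the number of components, is decided exactly.

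### 3.3 Uniform and Product Transfer IDS Games

Under uniform transfer the path is explicit, and no approximation is needed. For comparison, the algorithm of [6] tests on the order of $n^2$ partitions of the players, also using exact roots.

**Theorem 9** *All NE of a uniform transfer IDS game can be found exactly with $O(n\log n)$ arithmetic operations, comparisons and root extractions. Each component is represented by an interval of values of $S=\prod_j(1-\delta_jy_j)$. For every $n\ge2$, some uniform transfer game has exactly $2\lfloor n/2\rfloor+1$ components.*

**Proof.** Since $\sigma_i=S/(1-\delta_iy_i)$, condition (1) reads

$$1-\delta_iy_i=\operatorname{clip}(S/t_i;\,1-\delta_i,\,1).$$

This recovers $y$ from $S$, and the NE correspond to the positive solutions of $S=\prod_i\operatorname{clip}(S/t_i;1-\delta_i,1)$.

Sort the $2n$ breakpoints $(1-\delta_i)t_i$ and $t_i$. Between consecutive breakpoints the equation has the form $S=HS^m$, and the constants $H,m$ can be updated in constant time at each breakpoint. If $m=1$, the whole interval or none of it consists of solutions. Otherwise we test whether $H^{1/(1-m)}$ lies in the interval. Finally we merge adjacent solution sets.

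For the last assertion, take all $\delta_j=\delta=1/(2n)$ and $p_i=1/2$. Form $r=\lfloor n/2\rfloor$ pairs of players, and give pair $k=1,\dots,r$ the threshold $(1-\delta)^{2k-2}(1-\delta/2)$. A leftover player gets threshold $(1-\delta)^n$ and always invests. Substitution in (1) gives two families of NE.

- For $0\le k\le r$, the profile in which exactly the first $k$ pairs do not invest is a strict NE.
- For $0\le k<r$, setting $y_i=1/2$ for pair $k+1$ in that profile gives a non-simple NE.

These $2r+1$ NE are isolated, and Theorem 8 allows no further components. ∎

In a product transfer game, call a player with largest $\beta_i$ a *hub*.

**Corollary 10** *(a) Theorem 8 applies to every product transfer game with $\Gamma\le1$. This condition holds whenever some hub $k$ has $q_{ki}\le p_k$ for all $i\ne k$. (b) In every product transfer game, all pure NE can be listed in polynomial time.*

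**Proof.** The first assertion is Lemma 1(c) with $\eta=0$. For a hub $k$, we have $\gamma_j=q_{jk}$ for all $j\ne k$. The constraint on the risks therefore gives

$$\Gamma-\gamma_k=\sum_{j\ne k}q_{jk}<1-p_k. \tag{5}$$

So $\gamma_k\le p_k$ implies $\Gamma<1$.

For (b), we may assume $n\ge3$. Fix $y_k\in\{0,1\}$. The other players face a product transfer game with thresholds $t_i/(1-q_{ki}y_k)$, and (5) shows that it has $\Gamma<1$. List its pure NE by Theorem 8, and keep those in which the hub is also best responding. ∎

The condition on the hub is a natural one. It says that the hub is no more likely to contaminate any one other player than to suffer the bad event directly.

### 3.4 Hardness of IDS Games with Larger Skew

The *pure Nash extension problem* of [6] asks whether a partial assignment of actions extends to a pure NE. By Theorem 8 it can be solved in polynomial time when the skew is less than 1. We now show that the constant 1 is best possible unless P = NP. The same construction shows that the tolerance $\eta$ of order $1/n$ in Lemma 1(c) has the best possible exponent.

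**Theorem 11** *Fix $0<\epsilon<1$. The pure Nash extension problem is NP-complete for IDS games of skew at most $1+\epsilon$, even if $\Gamma\le1/n$ and all transfer risks lie in an interval of the form $[(1-n^{\epsilon-1})\delta,\ \delta]$. Moreover, for infinitely many $n$ there are games of skew at most $1+\epsilon$ with $2^{\Omega(n)}$ isolated NE.*

**Proof.** Membership in NP follows from (1). We reduce from 3SAT, with $N$ variables and $M\ge1$ clauses, each having three distinct literals.

Let $K\ge2/\epsilon$ be an integer. Create $K$ players for each of the $2N$ literals, one player for each clause, and one *anchor*. Thus $n=2NK+M+1$. Put $\xi=1/(6K^2)$, $\delta=\xi/n^2$ and $q_{ji}=\delta(1-\lambda_{ij})$, where

- $\lambda_{ij}=(K+1)/K^2$ if $i$ and $j$ belong to opposite literals;
- $\lambda_{ij}=1/(3K)$ if $i$ is a clause and $j$ belongs to one of its literals;
- $\lambda_{ij}=0$ otherwise.

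The scaling $\delta_j=\delta$, $\beta_i=1$ has $d_{ij}\le\lambda_{ij}+\delta$. So the skew is at most $1+1/K+n\delta\le1+\epsilon$. Also $\Gamma\le n\delta\le1/n$.

Take $p_i=1/2$ and choose the costs so that $t_i=1-\delta\tau_i$. Here $\tau_i=NK+1-\xi$ for clause players, and $\tau_i=NK-\xi$ for all other players. The constraint on the risks holds because $n\delta<1/2$.

At a pure profile, let $X_i=\sum_{j\ne i}(1-\lambda_{ij})y_j$. The Bonferroni inequalities give

$$\delta(X_i-\xi/2)\le\delta X_i-\tfrac12(\delta X_i)^2\le1-\sigma_i\le\delta X_i .$$

Now $X_i$ is an even multiple of $\xi$ and $\tau_i$ is an odd multiple. Hence player $i$ strictly prefers $y_i=1$ if $X_i>\tau_i$, and strictly prefers $y_i=0$ otherwise.

The partial assignment sets $y_i=1$ for the anchor and $y_i=0$ for the clauses. Let $Y=\sum_jy_j$. The anchor is best responding exactly when $Y\ge NK+1$. Given this, a clause player is best responding exactly when $Y=NK+1$ and some player of one of its literals does not invest.

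Suppose then that $Y=NK+1$. Consider a literal player $i$, and let $a$ be the number of non-investing players of the opposite literal. We have

$$X_i=NK+1-y_i-a(K+1)/K^2 .$$

So $y_i=1$ is a best response exactly when $a=0$, and $y_i=0$ is a best response exactly when $a=K$. All literal players are therefore best responding exactly when, for each variable, the players of one literal all have $y_i=1$ and those of the other all have $y_i=0$. Conversely, every profile of this form that extends the partial assignment has $Y=NK+1$.

Declare a literal true when its players do not invest. The pure NE extending the partial assignment are then in bijection with the satisfying assignments of the formula.

For the claim about the interval, choose $K$ polynomially large with $K^\epsilon\ge6(N+M)$. Since $n\le3(N+M)K$, we obtain $n^{1-\epsilon}\le K/2$, and so $\lambda_{ij}\le2/K\le n^{\epsilon-1}$.

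For the last assertion, keep $K$ constant and use a single clause containing a variable and its negation. The game has $n=2NK+2$ players and at least $2^N$ strict, hence isolated, pure NE. ∎

We leave open the complexity at skew exactly 1, and that of finding all mixed NE of the product transfer games not covered by Theorem 8.
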